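\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\Fa}{\mathbf{Fa}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{The Exact Sample Complexity of Learning\\ Parameter-Bounded Bayes Nets}
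\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya, Choo, Gayen, and Myrisiotis (2024) showed that, over a fixed alphabet, a Bayes net with $n$ nodes, an unknown DAG, and at most $p$ parameters can be learned to total variation distance $\eps$ from $\cO(p\log(n/\eps)/\eps^2)$ samples.
We determine how far this can be improved, down to the leading constant.
For Boolean variables and $p\ge 4n$, as $n\to\infty$ and $\eps\to0$, the number of samples needed for expected error $\eps$ is
\[
(1+o(1))\frac{\bar d\,n\log n}{2\eps^2}\ \text{ if } p\ll n\log n\log\log n,
\qquad
(1+o(1))\frac{p}{2\pi\eps^2}\ \text{ if } p\gg n\log n\log\log n,
\]
where $\bar d$ is the average in-degree that $p$ parameters can pay for.
The first lower bound comes from a construction that hides almost the entire entropy of the DAG while making Pinsker's inequality tight.
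We also show that counting DAGs, as their proof does, is never wasteful: every family $\fF$ of DAGs with largest parameter count $p$ has sample complexity $\Theta((p+\log|\fF|)/\eps^2)$.
\end{abstract}

\section{Introduction}

A Bayesian network, or Bayes net, describes a distribution by a directed acyclic graph (DAG) and one conditional probability table per node.
The free entries of these tables are its \emph{parameters}.
For example, a Boolean node with $d$ Boolean parents has $2^d$ parameters.
A budget of $6n$ parameters on $n$ Boolean nodes therefore pays for two parents at half of the nodes and three at the other half.
A learner who knows only this budget faces two kinds of uncertainty: there are $6n$ table entries to estimate, and roughly $n^{2.5n}$ DAGs to choose from.

Extending a result of Brustle, Cai, and Daskalakis \cite{BCD20}, Bhattacharyya, Choo, Gayen, and Myrisiotis \cite{BCGM24} proved that
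\begin{equation}\label{eq:source}
\cO\left(\frac{\log\frac1\delta}{\eps^2}\left(p\log\frac{nq}{\eps}+n\log_q\Big(\frac{p}{n(q-1)}\Big)\log n\right)\right)
\end{equation}
samples are enough to learn a Bayes net with at most $p$ parameters and alphabet size $q$, to total variation (TV) distance $\eps$ and with failure probability $\delta$.
The first term pays for discretizing the tables, and the second comes from counting DAGs.
They prove no lower bound on the number of samples, which leaves the following question:
\begin{quote}
How many samples does a parameter really cost, and how many does the choice of the DAG cost?
\end{quote}
For Boolean nets of in-degree $d$, Canonne, Diakonikolas, Kane, and Stewart \cite[Appendix A]{CDKS17} give bounds that match up to logarithmic factors.
Their lower bound $\Omega(2^d(n-d)/\eps^2)$ uses one fixed DAG, so it does not address the second cost.
For Boolean trees, the answer $\Theta(n\log n/\eps^2)$ is known up to a constant factor, by Daskalakis and Pan \cite{DP21} and Koehler \cite{Koe20}.

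\subsection{Our Contributions}

We measure the error in expectation.

\begin{definition}[Sample complexity]
For a nonempty family $\fF$ of DAGs on a common set of variables, let $\cP(\fF)$ be the set of distributions that are Markov with respect to some DAG in $\fF$.
A \emph{learner} is a randomized map from samples to distributions $\bbQ$.
It is \emph{proper} if always $\bbQ\in\cP(\fF)$.
Let $m^*(\fF,\eps)$ be the least number of samples from which some learner achieves $\E\tv(\bbP,\bbQ)\le\eps$ for every $\bbP\in\cP(\fF)$.
\end{definition}

Markov's inequality and the usual median trick turn such a learner into one with failure probability $\delta$, at the price of the factor $\cO(\log\frac1\delta)$ that also appears in \eqref{eq:source}.

\paragraph{Contribution 1.}
We find the leading constant for parameter-bounded Bayes nets.
For alphabet size $q$ and $p\ge n(q-1)$, let $\fF_{n,p}$ be the family of $n$-node DAGs with at most $p$ parameters.
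Define an integer $d\ge0$, a number $\varphi\in[0,1)$, and $\bar d$ by
\begin{equation}\label{eq:dbar}
\frac{p}{n(q-1)}=(1-\varphi)q^d+\varphi q^{d+1},\qquad \bar d=d+\varphi .
\end{equation}
Thus $\bar d$ is the average in-degree obtained by spending the budget evenly.
Call $p$ \emph{attained} if some DAG has exactly $p$ parameters.
Rounding $p$ down to the nearest attained value does not change $\fF_{n,p}$.

\begin{theorem}[Exact sample complexity]\label{thm:exact}
Fix $q\ge2$, and let $n\to\infty$ and $\eps\to0$ at arbitrary rates.
\begin{enumerate}
\item[(a)] If $p\ge q^2(q-1)n$ and $p=o(n\log n\log\log n)$, then
\[
m^*(\fF_{n,p},\eps)=(1+o(1))\,\frac{\bar d\,n\log n}{2\eps^2}.
\]
For proper learning, $4/3+o(1)$ times as many samples suffice.
\item[(b)] If $p$ is attained and $p=\omega(n\log n\log\log n)$, then
\[
m^*(\fF_{n,p},\eps)=(1+o(1))\,\frac{p}{2\pi\eps^2},
\]
and a proper learner achieves this.
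\end{enumerate}
\end{theorem}

In our opening example, the answer is $(1.25+o(1))\,n\log n/\eps^2$.
The proof of (a) also gives $(1+o(1))\,dn\log n/(2\eps^2)$ for the nets of fixed in-degree $d\ge2$ studied in \cite{BCD20,CDKS17}.
Moreover, the lower bound in (a) holds for every fixed failure probability $\delta<1$: with a constant fraction fewer samples, the chance of reaching distance $\eps$ tends to zero (Lemma~\ref{lem:extremal}).

\paragraph{Contribution 2.}
The argument of \cite{BCGM24} can be repeated for any structural promise by counting the DAGs that satisfy it.
This count could be a large overestimate, since the models of different DAGs overlap and the learner need not identify the DAG.
We show that it never is.
Here the variables may have different alphabets, of any sizes.

\begin{theorem}[Counting DAGs is optimal]\label{thm:family}
There is an absolute constant $\eps_0>0$ with the following property.
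Let $\fF$ be any nonempty family of DAGs, and let $p$ be the largest parameter count of its members.
For all $\eps\le\eps_0$,
\[
m^*(\fF,\eps)=\Theta\left(\frac{p+\log|\fF|}{\eps^2}\right).
\]
The implied constants are absolute, and the upper bound holds for a proper learner.
Furthermore, if $\log|\fF|/p\to\infty$ and $m/\log|\fF|\to\infty$, then the optimal worst-case value of $\E\KL(\bbP\|\bbQ)$ from $m$ samples is $(1+o(1))\log|\fF|/m$.
\end{theorem}

With Lemma~\ref{lem:count}, this gives $m^*(\fF_{n,p},\eps)=\Theta((p+\bar dn\log n)/\eps^2)$ for all $n$, all $q$, and all attained $p$.
So the factor $\log(nq/\eps)$ in \eqref{eq:source} can always be deleted, while the second term of \eqref{eq:source} is necessary whenever $\bar d\ge1$.

\subsection{Paper Outline}

Section~\ref{sec:prelim} contains definitions and standard tools, and Section~\ref{sec:overview} explains the main ideas.
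The lower bounds are in Section~\ref{sec:lower}.
Section~\ref{sec:upper} gives the matching learners and completes both proofs.
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural unless a base is shown.
Nodes are elements of $[n]=\{1,\dots,n\}$, and node $v$ has an alphabet of size $q_v\ge2$.
For $B\subseteq[n]$, we write $x_B$ for the restriction of $x$ to $B$, $\bbP(x_B)$ for its marginal probability, and $K_B=\prod_{v\in B}q_v$ for the number of its possible values.
Samples are denoted $X^1,X^2,\dots$.
We put $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.
The Hellinger distance is normalized as $\hel(\bbP,\bbQ)^2=\sum_x(\sqrt{\bbP(x)}-\sqrt{\bbQ(x)})^2$.

\subsection{Graph-Theoretical Notions}

In a DAG $\cG$, let $\Pa(v)$ be the set of parents of $v$, and let $\Fa(v)=\Pa(v)\cup\{v\}$.
We add the subscript $\cG$ when needed.
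Node $v$ has $p_v=(q_v-1)K_{\Pa(v)}$ parameters, and
\begin{equation}\label{eq:sizes}
|\Fa(v)|\le p_v,\qquad K_{\Pa(v)}\le p_v,\qquad K_{\Fa(v)}\le 2p_v .
\end{equation}
A \emph{row} of the table of $v$ is the conditional distribution for one value of the parents.
The \emph{projection} of a distribution $\bbP$ onto $\cG$ is $\bbP_\cG(x)=\prod_v\bbP(x_v\mid x_{\Pa(v)})$, where undefined rows are taken to be uniform.
The distribution $\bbP$ is Markov with respect to $\cG$ exactly when $\bbP=\bbP_\cG$.

The next lemma sharpens the count in \cite{BCGM24} and adds a converse.

\begin{lemma}\label{lem:count}
Every DAG in $\fF_{n,p}$ has at most $\bar dn$ edges.
Moreover, $\log|\fF_{n,p}|\le\bar dn\log n+p$, and $p+\log|\fF_{n,p}|=\Theta(p+\bar dn\log n)$ with absolute constants.
\end{lemma}

\begin{proof}
Let $\lambda$ be the piecewise linear function on $[1,\infty)$ that interpolates the values $\lambda(q^i)=i$.
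It is increasing and concave, $\lambda(c)\le c-1$, and $\bar d=\lambda(p/(n(q-1)))$.
In particular, $n+\bar dn\le p$.
In-degrees $d_v$ with $(q-1)\sum_vq^{d_v}\le p$ satisfy $\sum_vd_v=\sum_v\lambda(q^{d_v})\le\bar dn$, by Jensen's inequality.
There are at most $2^{n+k}$ in-degree sequences with sum at most $k$, and each is realized by at most $n^k$ DAGs.
Taking $k=\bar dn$ gives the upper bound.

For the lower bound, note that $p\ge n2^d$.
So $p=\Omega(\bar dn\log n)$ if $n$ is bounded or $d>n^{1/4}$.
Otherwise, let $n'=\lfloor n/2\rfloor$ and make $n-n'$ nodes sources.
Let $\lfloor\varphi n'\rfloor$ of the other nodes choose $d+1$ sources as parents, and let the rest choose $d$.
These DAGs lie in $\fF_{n,p}$.
Since $\binom ab\ge(a/b)^b$, for large $n$ there are at least $n^{(\bar dn'-1)/2}$ of them.
As $\log n\le p$, the claim follows.
\end{proof}

\subsection{Some Probabilistic Tools}

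We use the standard inequalities $\tv\le\hel$, $\tv\le\sqrt{\KL/2}$ (Pinsker), $\KL\le\chi^2$, and $\E_\bbP g\le\KL(\bbP\|\bbQ)+\log\E_\bbQ e^g$ (Donsker--Varadhan).

Suppose that $\bbP$ is drawn from a prior and that $\bar\bbP$ is its posterior mean given the samples.
Then the output $\bbQ$ of any learner satisfies
\begin{equation}\label{eq:compensation}
\E\KL(\bbP\|\bbQ)=\E\KL(\bbP\|\bar\bbP)+\E\KL(\bar\bbP\|\bbQ).
\end{equation}

\begin{theorem}[\cite{Gol10}]\label{thm:clt}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ with mean $0$ and variance $\sigma^2>0$.
The Wasserstein-$1$ distance between the law of $\sum_j\xi_j$ and $N(0,m\sigma^2)$ is at most $\E|\xi_1|^3/\sigma^2$.
\end{theorem}

\subsection{Other Related Work}

For a single unstructured distribution, the constant $1/(2\pi)$ is due to \cite{HJW15,KOPS15}.
The classical example of an exact price for an unknown support is the risk $2k\log(n/k)$ of estimating a $k$-sparse Gaussian mean \cite{DJHS92}.
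For regression with an arbitrary family of admissible supports, \cite{AG13} give bounds that match up to a logarithmic factor.
For Ising and Gaussian graphical models, \cite{DMR20} find the TV rate on every known graph, and the rate on an unknown graph up to a logarithmic factor.
The lower bounds of \cite{GH17} concern recovering the DAG, which a density estimator does not have to do.

Several of our tools have known origins.
Lemma~\ref{lem:hide} combines the planting trick of \cite{AC08} with a truncated second moment, following the proof of the spread lemma in \cite{MNSZ22} and work on all-or-nothing transitions \cite{NZ20}.
Lemma~\ref{lem:known} uses the BDeu prior of score-based structure learning; see \cite{HGC95}.
Lemma~\ref{lem:mixture} is the progressive mixture method of \cite{YB99} applied to add-one estimators, a combination already used for Bayes nets in \cite{BGJSV24}.
We include its proof because we need the constant.
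The bias correction in Lemma~\ref{lem:select} is Paninski's idea for entropy estimation \cite{Pan04}.

\section{Technical Overview}\label{sec:overview}

\subsection{The Cost of the DAG}

When $L=\log|\fF|$ is much larger than $p$, averaging over DAGs gives KL error about $L/m$, and hence TV error about $\sqrt{L/(2m)}$.
A matching example must make both steps tight.
Nearly all of the entropy $L$ must stay hidden, and the density relative to a reference distribution must be $1\pm\tau$ with the same $\tau$ everywhere.
Perturbing every table a little fails the second requirement, because the perturbations add up to a Gaussian.

We instead use $o(n)$ nodes to generate a random \emph{context}, and we arrange that exactly one of the other nodes is biased in each context.
The DAG determines which one.
There is one context per edge, and each context hides about $\log n$ nats.

An arbitrary family has no such convenient structure.
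There we draw a uniformly random DAG and reveal its parent sets one at a time.
Each node is biased towards the parity of its parents, with squared bias proportional to the \emph{surprisal} of its parent set.
The surprisals always sum to $L$, and a parent set that is easy to guess carries little signal.
One lemma analyzes both constructions.

\subsection{The Cost of the Tables}

When $p$ is much larger than $L$, the relative error of the empirical tables at a typical point is Gaussian, which produces the constant $1/(2\pi)$.
The difficulty is that a tournament among DAGs would lose a constant factor.
We avoid this by showing that a bias-corrected likelihood score finds a DAG that fits to within $o(\eps)$, using a negligible fraction of the samples.
We then analyze the empirical tables on this slightly incorrect DAG.

\section{Lower Bounds}\label{sec:lower}

\subsection{Hiding a Perturbation}

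Fix a distribution $\bbU$ on a finite set.
In this section, inner products and norms are taken with respect to $\bbU$, and $\|\cdot\|$ is the $L^2$ norm.
Let $(\chi_b)_b$ be pairwise orthogonal functions of mean zero with values in $\{-1,0,1\}$.

\begin{definition}[Ensembles]
Let $0<\tau\le1/2$.
Suppose that each element $h$ of a finite set $H$ has a set $S_h$ of at most $s$ indices, and amplitudes $\theta_{h,b}\in[0,\tau]$ for $b\in S_h$.
Put
\[
a_{h,b}=\|\theta_{h,b}\chi_b\|^2,\qquad \rho(h,h')=\tau^{-2}\sum_{b\in S_h\cap S_{h'}}a_{h,b}.
\]
We call this a \emph{$(\tau,s,\Lambda)$-ensemble} if:
\begin{enumerate}
\item[(E1)] for every $h$, we have $\sum_{b\in S_h}a_{h,b}=\tau^2$;
\item[(E2)] for every $h$, the functions $(\chi_b)_{b\in S_h}$ are independent under $\bbU$ or have disjoint supports;
\item[(E3)] for every fixed $h'$ and a uniformly random $h$, we have $\E_he^{\Lambda\rho(h,h')}\le e^s$.
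\end{enumerate}
We write $f_h=\sum_{b\in S_h}\theta_{h,b}\chi_b$ and $\bbP_h=\bbU\cdot\prod_{b\in S_h}(1+\theta_{h,b}\chi_b)$.
\end{definition}

We record three consequences.
First, for every $T\subseteq S_h$,
\begin{equation}\label{eq:expand}
\prod_{b\in T}(1+\theta_{h,b}\chi_b)=1+\sum_{b\in T}\theta_{h,b}\chi_b+r,\qquad\text{where }\E_\bbU r=0\text{ and }\|r\|\le\tau^2 .
\end{equation}
Indeed, $r=0$ for disjoint supports, while $\|r\|^2\le e^{\tau^2}-1-\tau^2\le\tau^4$ under independence.
In particular, $\bbP_h$ is a distribution.

Second, (E2) gives $\bbP_h(\chi_b=\pm1)=\frac12\|\chi_b\|^2(1\pm\theta_{h,b})$.
So $\xi_{h,b}=\log(1+\theta_{h,b}\chi_b)$ has mean $\|\chi_b\|^2\sum_{k\ge1}\theta_{h,b}^{2k}/(2k(2k-1))$ under $\bbP_h$, and
\begin{equation}\label{eq:moments}
\tfrac12a_{h,b}\le\E_{\bbP_h}\xi_{h,b}\le\tfrac12(1+\tau)a_{h,b},\qquad \E_{\bbP_h}\xi_{h,b}^2\le4a_{h,b}.
\end{equation}

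Third, by orthogonality and Cauchy--Schwarz,
\begin{equation}\label{eq:inner}
0\le\langle f_h,f_{h'}\rangle\le\tau^2\max\{\rho(h,h'),\rho(h',h)\}\le\tau^2.
\end{equation}

Each sample carries about $\tau^2/2$ nats of information.
The next lemma says that almost nothing is learned about $f_h$ until the total approaches $\Lambda$.

\begin{lemma}\label{lem:hide}
Let $0<\eta<1$, and consider a $(\tau,s,\Lambda)$-ensemble and an integer $m$ with
\[
\tau\le\eta^2/28,\qquad \Lambda\ge128s/\eta^6,\qquad m\tau^2\le2(1-\eta)\Lambda .
\]
Draw $h$ uniformly, draw $m$ samples from $\bbP_h$, and let $\bar f$ be the posterior mean of $f_h$.
Then $\E\|\bar f\|^2\le7\eta\tau^2$.
\end{lemma}

\begin{proof}
Let $h'$ be a fresh draw from the posterior, so that $\E\|\bar f\|^2=\E\langle f_h,f_{h'}\rangle$.
Let $\cL_h$ be the likelihood ratio of $\bbP_h^m$ to $\bbU^m$, and let $Z=|H|^{-1}\sum_h\cL_h$.
Call the law under which $h$ and $h'$ are uniform, the samples come from $\bbU$, and all are independent, the \emph{null law}.
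The actual joint law has density $\cL_h\cL_{h'}/Z$ with respect to the null law.
It is therefore symmetric in $h$ and $h'$.

Let $\mathcal B$ be the event that $\rho(h',h)\ge\max\{\eta,\rho(h,h')\}$.
We will show that $\Pr[\mathcal B]\le3\eta$.
By symmetry, both overlaps are then below $\eta$ with probability at least $1-6\eta$, and \eqref{eq:inner} proves the lemma.

For $b\in S_h$, let $Y_b=\sum_j\xi_{h,b}(X^j)$, and put $D=\sum_{b\in S_h}|Y_b-m\E_{\bbP_h}\xi_{h,b}|$.
By \eqref{eq:moments} and Cauchy--Schwarz,
\[
\E[D\mid h]\le\sum_{b\in S_h}2\sqrt{ma_{h,b}}\le2\tau\sqrt{ms}\le\sqrt{8s\Lambda}\le\eta^3\Lambda/4 .
\]
The samples have marginal law $Z\cdot\bbU^m$, so $\Pr[Z<\eta]\le\eta$.
Hence the event $\mathcal T=\{D\le\eta^2\Lambda/4\text{ and }Z\ge\eta\}$ fails with probability at most $2\eta$.

Now fix a pair $(h,h')$ in $\mathcal B$, and let $T=S_h\cap S_{h'}$.
On $\mathcal T$, the factors of $\cL_h$ indexed by $T$ are controlled by
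\[
\sum_{b\in T}Y_b\le(1-\eta)\Lambda\rho(h,h')+\tau\Lambda+D
\le\Lambda\rho(h',h)-\tfrac34\eta^2\Lambda+\tau\Lambda .
\]
For the other factors we use \eqref{eq:expand}.
The linear parts belonging to $S_h\setminus T$ and $S_{h'}$ are orthogonal, so
\[
\E_\bbU\Big[\prod_{b\in S_h\setminus T}(1+\theta_{h,b}\chi_b)\prod_{b\in S_{h'}}(1+\theta_{h',b}\chi_b)\Big]\le1+2\tau^3+\tau^4\le1+3\tau^3 .
\]
The $m$th power of this bound is at most $e^{6\tau\Lambda}$.
Therefore
\[
\E_{\bbU^m}\big[\one_{\mathcal T}\,\cL_h\cL_{h'}/Z\big]
\le\eta^{-1}\exp\big(\Lambda\rho(h',h)-\tfrac34\eta^2\Lambda+7\tau\Lambda\big)
\le\eta^{-1}\exp\big(\Lambda\rho(h',h)-\tfrac12\eta^2\Lambda\big).
\]
Averaging over independent uniform $h$ and $h'$ and applying (E3), we obtain
\[
\Pr[\mathcal B\cap\mathcal T]\le\eta^{-1}e^{s-\eta^2\Lambda/2}\le\eta^{-1}e^{-32/\eta^4}\le\eta. \qedhere
\]
\end{proof}

\subsection{An Extremal Parameter-Bounded Bayes Net}

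\begin{lemma}\label{lem:extremal}
Assume the setting of Theorem~\ref{thm:exact}(a), and fix $0<\gamma<1$.
If $m\le(1-\gamma)\bar dn\log n/(2\eps^2)$, then for every learner using $m$ samples there is $\bbP\in\cP(\fF_{n,p})$ with $\Pr[\tv(\bbP,\bbQ)\le\eps]=o(1)$.
The DAG of $\bbP$ can be taken to have in-degree at most $\lceil\bar d\rceil$.
\end{lemma}

\begin{proof}
Every variable will use only two symbols of its alphabet.
With $d$ and $\varphi$ as in \eqref{eq:dbar}, we have $d\ge2$, and $2^d\le\log^2n$ for large $n$.
Let $N=2^\ell$ be the largest power of two not exceeding $n/\log^{10}n$, and let
\[
t=\left\lfloor\Big(1-\frac1{\sqrt{\log n}}\Big)\frac nN\right\rfloor .
\]

\paragraph{Main nodes and contexts.}
Take $t$ \emph{blocks}, named by distinct pairs $\beta=(\beta_1,\beta_2)\in[\lceil\sqrt t\rceil]^2$.
By convention, $\beta_i=\beta_2$ for $i>2$.
Give $\lfloor\varphi t\rfloor$ blocks the degree $d_\beta=d+1$, and the others the degree $d_\beta=d$.
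Block $\beta$ consists of $N$ \emph{main nodes} $Y_{\beta,u}\in\{-1,1\}$, indexed by $u\in\{0,1\}^\ell$.

A \emph{context} is a triple $(\beta,j,z)$, where $\beta$ is a block, $j\in[d_\beta]$, and $z\in\{0,1\}^\ell$.
The number of contexts is
\[
M=N(dt+\lfloor\varphi t\rfloor)=(1-o(1))\,\bar dn .
\]
A uniformly random context can be generated, in binary, by polylogarithmically many nodes of in-degree at most two.
The string $z$ consists of $\ell$ fair bits.
There are polylogarithmically many pairs $(\beta,j)$.
If $I$ is the index of a uniformly random pair, the bits $\one[I\ge i]$ form a Markov chain, and gates of fan-in two compute $\beta_1$, $\beta_2$, and $j$ from these bits.

\paragraph{Selector nodes.}
For each $k\in\{d,d+1\}$, cut strings $z\in\{0,1\}^\ell$ into $k$ pieces $z^{(k,1)},\dots,z^{(k,k)}$ of length at most $\lceil\ell/k\rceil$.
For every $i\in[k]$, every $g\in[\lceil\sqrt t\rceil]$, and every tuple $(c_1,\dots,c_k)$ of possible values of the $i$th piece, create a \emph{selector}.
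Its value in context $(\beta,j,z)$ is
\[
A[k,i,g;c_1,\dots,c_k]=\one\big[\beta_i=g,\ j\le k,\text{ and }z^{(k,i)}=c_j\big].
\]
For given $k$, $i$, and $g$ there are at most $2^kN$ tuples, so there are $\cO(d2^dN\sqrt t)$ selectors.
Each is computed from the context by $\cO(d\log n)$ gates of fan-in two.
Since $N\sqrt t\le\sqrt{nN}\le n/\log^5n$, the context, gates, and selectors take $\cO(n/\log n)$ nodes in total.
They fit among the at least $n/\sqrt{\log n}$ nodes that are not main nodes.
Unused nodes are isolated and constant.

\paragraph{The hidden edges.}
Let $h=(\sigma_{\beta,j})$ consist of one permutation of $\{0,1\}^\ell$ for each block $\beta$ and each $j\in[d_\beta]$.
Writing $k=d_\beta$, give $Y_{\beta,u}$ the $k$ parents
\[
A\big[k,i,\beta_i;\ \sigma_{\beta,1}(u)^{(k,i)},\dots,\sigma_{\beta,k}(u)^{(k,i)}\big],\qquad i\in[k].
\]
Let $Y_{\beta,u}$ have mean $\tau=2\eps/(1-\gamma/4)$ if all its parents equal $1$, and mean $0$ otherwise.
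At most $\varphi n$ nodes have in-degree $d+1$, and all others have in-degree at most $d$.
By \eqref{eq:dbar}, the DAG lies in $\fF_{n,p}$.

The first two parents check the two halves of the block name, and together the $k$ parents check all pieces of $z$.
So, in context $(\beta',j,z)$, all parents of $Y_{\beta,u}$ equal $1$ if and only if $\beta'=\beta$ and $z=\sigma_{\beta,j}(u)$.
Thus \emph{exactly one main node is biased in each context}.

\paragraph{These nets form an ensemble.}
Let $\bbU$ be the distribution obtained by leaving all main nodes unbiased.
It does not depend on $h$.
The functions
\[
\chi_{\beta,j,z,u}=\one[\text{the context is }(\beta,j,z)]\cdot Y_{\beta,u}
\]
are orthogonal and have mean zero.
Let $S_h$ be the set of the $M$ indices $(\beta,j,\sigma_{\beta,j}(u),u)$, each with amplitude $\tau$.
Their supports partition the support of $\bbU$, so (E1) and (E2) hold.
Our Bayes net is $\bbP_h=\bbU\cdot(1+f_h)$, and $|f_h|=\tau$ on the support of $\bbU$.

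Put $s=M$ and $\Lambda=M\log N=(1-o(1))\bar dn\log n$.
Then $e^{\Lambda\rho(h,h')}=N^{|S_h\cap S_{h'}|}$.
The number $F$ of points at which a uniform permutation agrees with a fixed one satisfies
\[
\E N^F=\sum_{i=0}^N(N-1)^i\,\E\binom Fi=\sum_{i=0}^N\frac{(N-1)^i}{i!}\le e^N .
\]
Multiplying over the $M/N$ independent permutations gives (E3).

Fix any $0<\eta<\gamma/2$.
We have $\tau\to0$, $\Lambda/s\to\infty$, and $m\tau^2\le2(1-\gamma/2)\bar dn\log n$.
So Lemma~\ref{lem:hide} eventually applies, and $\E\|\bar f\|\le\tau\sqrt{7\eta}$.

\paragraph{The learner fails.}
Draw $h$ uniformly.
Condition on the samples and on the learner's randomness, so that $\bbQ$ is fixed.
Let $\mathcal A$ be the event $\tv(\bbP_h,\bbQ)\le\eps$, and suppose its posterior probability $\alpha$ is positive.
A random variable $\xi\in\{-\tau,\tau\}$ satisfies $\E|\xi-y|\ge\tau-|\E\xi|$ for every real $y$.
Apply this to $f_h(x)$ conditioned on $\mathcal A$, with $y=\bbQ(x)/\bbU(x)-1$, and average over $x\sim\bbU$.
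This gives
\[
2\eps\ge\tau-\big\|\E[f_h\mid\mathcal A]\big\|_1 .
\]
Hence $\alpha\gamma\tau/4\le\|\E[f_h\one_{\mathcal A}]\|\le\|\bar f\|$.
The last step follows by expanding both squared norms, because all the inner products in \eqref{eq:inner} are nonnegative.
Removing the conditioning gives $\Pr[\mathcal A]\le4\sqrt{7\eta}/\gamma$.
Since $\eta$ is arbitrarily small, the success probability is $o(1)$ on average over $h$, and therefore for some $h$.
\end{proof}

\subsection{Arbitrary Families of DAGs}

\begin{lemma}\label{lem:surprisal}
Let $\fF$ be a family of DAGs with at most $p$ parameters each, and let $L=\log|\fF|>0$.
For every $0<\tau\le1/2$ there is a $(\tau,p,L)$-ensemble such that every $\bbP_h$ lies in $\cP(\fF)$, and every $f_h$ is a linear combination of independent uniform signs under $\bbU$.
\end{lemma}

\begin{proof}
Call two symbols of each alphabet $-1$ and $1$.
Let $\bbU$ be uniform on $\{-1,1\}^n$, and let $\chi_B(x)=\prod_{v\in B}x_v$ for nonempty $B\subseteq[n]$.
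Take $H=\fF$ and $S_\cG=\{\Fa_\cG(v):v\in[n]\}$.
By acyclicity, these $n\le p$ sets are distinct and their parities are independent under $\bbU$.
This gives (E2).

Let $N_v(\cG)$ be the number of DAGs in $\fF$ in which nodes $1,\dots,v$ have the same parent sets as in $\cG$.
The surprisals $w_v(\cG)=\log(N_{v-1}(\cG)/N_v(\cG))$ are nonnegative and sum to $L$.
Give $\Fa_\cG(v)$ the amplitude $\theta_v=\tau\sqrt{w_v(\cG)/L}$.
Then (E1) holds.
The resulting distribution is $\prod_v\frac12(1+\theta_v\chi_{\Fa_\cG(v)}(x))$, which is a Bayes net on $\cG$.

To check (E3), fix $\cG'$, and let $k_v$ be the number of sets in $S_{\cG'}$ that contain $v$.
We have
\[
e^{L\rho(\cG,\cG')}=\prod_v\exp\big(w_v(\cG)\,\one[\Fa_\cG(v)\in S_{\cG'}]\big).
\]
Reveal the parent sets of a uniformly random $\cG$ in the order $1,\dots,n$.
The $v$th factor is determined at step $v$.
If the outcome $\Fa_\cG(v)=B$ has conditional probability $\alpha>0$, then $e^{w_v(\cG)}=1/\alpha$ on that outcome.
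So each of the $k_v$ candidate sets contributes at most $1$ to the conditional expectation of the $v$th factor, and all other outcomes together contribute at most $1$.
By \eqref{eq:sizes},
\[
\E_\cG e^{L\rho(\cG,\cG')}\le\prod_v(1+k_v)\le\exp\Big(\sum_v|\Fa_{\cG'}(v)|\Big)\le e^p. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:family-lower}
Let $\fF$, $p$, and $L$ be as in Lemma~\ref{lem:surprisal}.
Suppose that $0<\eta\le1/14$, $0<\tau\le\eta^2/28$, $L\ge128p/\eta^6$, and $m\tau^2\le2(1-\eta)L$.
Then every learner using $m$ samples has, on $\cP(\fF)$, worst-case expected TV error at least $\tau/30$ and worst-case expected KL error at least $(\frac12-15\eta)\tau^2$.
\end{lemma}

\begin{proof}
Draw $h$ uniformly from the ensemble of Lemma~\ref{lem:surprisal}, and let $h'$ be a fresh posterior draw.
Put $g=f_h(x)-f_{h'}(x)$ for an independent $x\sim\bbU$.
Lemma~\ref{lem:hide} gives $\E g^2\ge2\tau^2-14\eta\tau^2\ge\tau^2$.
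Since $\E_\bbU f_h^4\le3\tau^4$, we have $\E g^4\le48\tau^4$.
By H\"older's inequality, $\E|g|\ge(\E g^2)^{3/2}/(\E g^4)^{1/2}\ge\tau/7$.
The pairs $(h,\bbQ)$ and $(h',\bbQ)$ have the same law.
So the triangle inequality and \eqref{eq:expand} give
\[
2\E\tv(\bbP_h,\bbQ)\ge\E\tv(\bbP_h,\bbP_{h'})\ge\tau/14-\tau^2\ge\tau/15 .
\]
For KL, apply \eqref{eq:compensation} to the learner and to the constant output $\bbU$.
This yields
\[
\E\KL(\bbP_h\|\bbQ)\ge\E\KL(\bbP_h\|\bbU)-\E\KL(\bar\bbP\|\bbU).
\]
The first term is at least $\tau^2/2$, by \eqref{eq:moments}.
By \eqref{eq:expand}, the second is at most $\E\chi^2(\bar\bbP\|\bbU)\le2\E\|\bar f\|^2+2\tau^4\le15\eta\tau^2$.
\end{proof}

\subsection{A Single Known DAG}

\begin{lemma}\label{lem:known}
Let $\cG$ have $p$ parameters.
As $m/p\to\infty$, every learner using $m$ samples has worst-case expected TV error at least $(1-o(1))\sqrt{p/(2\pi m)}$ on $\cP(\{\cG\})$.
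The $o(1)$ term is uniform over all DAGs and alphabets.
\end{lemma}

\begin{proof}
Consider any sequence of instances with $m/p\to\infty$, and fix $\eta>0$.
Write $K_v=K_{\Fa(v)}$, so that $\sum_vK_v\le2p$ and $p_v=K_v(1-1/q_v)$.
Draw all rows of all tables independently.
For node $v$, use the symmetric Dirichlet law with all parameters equal to $a_v=\eta m/K_v$.
Let $\bbU$ be the uniform distribution, let $x\sim\bbU$ be independent of everything else, and put $R=\bbP(x)/\bbU(x)$.
Then $\E R=1$ and
\[
\E R^2=\prod_v\Big(1+\frac{q_v-1}{q_va_v+1}\Big)\le e^{p/(\eta m)}\to1 .
\]
Hence $\E|R-1|=2\E\tv(\bbP,\bbU)\to0$.

Let $N(x_B)$ count the samples that agree with $x$ on $B$.
Given $x$ and the samples, the factors $\bbP(x_v\mid x_{\Pa(v)})$ are independent $\mathrm{Beta}(\alpha_v,\omega_v-\alpha_v)$ variables, where
\[
\alpha_v=a_v+N(x_{\Fa(v)}),\qquad\omega_v=q_va_v+N(x_{\Pa(v)}).
\]
For $k\ge2$, the $k$th cumulant of the logarithm of such a variable is
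\[
(-1)^k(k-1)!\sum_{i\ge0}\big((\alpha_v+i)^{-k}-(\omega_v+i)^{-k}\big).
\]
Comparison with an integral shows that its absolute value is at most $2(k-1)!\,a_v^{1-k}$ once $a_v\ge1$, and that for $k=2$ it is at least $1/\alpha_v-1/\omega_v$.
Let $\mu$, $\sigma^2$, and $\kappa_k$ be the conditional mean, variance, and cumulants of $\log R$.
Summing over $v$ gives
\begin{equation}\label{eq:cumulants}
|\kappa_k|\le2(k-1)!\Big(\frac{2p}{\eta m}\Big)^{k-1}\quad(k\ge2),\qquad
\sigma^2\ge\sum_v\Big(\frac1{\alpha_v}-\frac1{\omega_v}\Big).
\end{equation}
In particular, $\sigma\to0$.
Since $R\to1$ in probability, also $\mu\to0$ in probability.

For $B=\Fa(v)$ or $B=\Pa(v)$, we have, uniformly in $v$,
\[
\E\big|K_BN(x_B)/m-1\big|\le\sqrt{K_B/m}+2\E\tv(\bbP,\bbU)=o(1).
\]
So, for each $v$, with probability $1-o(1)$ the $v$th summand in \eqref{eq:cumulants} equals $(1+o(1))p_v/((1+\eta)m)$.
All summands are nonnegative.
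Markov's inequality, applied to the sum of $p_v$ over the exceptional nodes, shows that with probability $1-o(1)$,
\[
\sigma^2\ge(1-o(1))\frac{p}{(1+\eta)m}\qquad\text{and}\qquad\mu=o(1).
\]
On this event, $\kappa_k/\sigma^k\to0$ uniformly for each fixed $k\ge3$.
By the method of moments, the conditional law of $(\log R-\mu)/\sigma$ tends to $N(0,1)$.
The same is then true of $(R-e^\mu)/\sigma$.

For a random variable $Y$ with quantile function $F^{-1}$,
\[
\inf_y\E|Y-y|=\int_0^{1/2}\big(F^{-1}(1-u)-F^{-1}(u)\big)\,du .
\]
By Fatou's lemma, this is lower semicontinuous under convergence in distribution.
For $N(0,1)$ it equals $\sqrt{2/\pi}$.
Given $x$ and the samples, $\bbQ(x)$ is independent of $R$, so
\[
\E\tv(\bbP,\bbQ)=\tfrac12\E\Big|R-\frac{\bbQ(x)}{\bbU(x)}\Big|\ge(1-o(1))\sqrt{\frac{p}{2\pi(1+\eta)m}} .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

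\subsection{Averaging Over DAGs}

In the next two lemmas, the DAGs of $\fF$ have at most $p$ parameters, and $L=\log|\fF|$.

\begin{lemma}\label{lem:mixture}
Some learner using $m$ samples has $\E\KL(\bbP\|\bbQ)\le(\sqrt p+\sqrt L)^2/m$ for all $\bbP\in\cP(\fF)$.
\end{lemma}

\begin{proof}
Let $m_1=\lfloor m\sqrt p/(\sqrt p+\sqrt L)\rfloor$ and $m_2=m-m_1$.
For every $\cG\in\fF$, form a Bayes net $\bbQ^\cG$ by applying the add-one estimator to each row, using the first $m_1$ samples.
We use twice the bound $\E[1/(1+\mathrm{Bin}(k,\alpha))]\le1/((k+1)\alpha)$.
If a row $\nu$ of node $v$ receives $N$ samples, this bound and Jensen's inequality show that its estimate $\hat\nu$ satisfies
\[
\E\KL(\nu\|\hat\nu)\le\log\E\sum_i\frac{\nu_i^2}{\hat\nu_i}\le\log\frac{N+q_v}{N+1}\le\frac{q_v-1}{N+1}.
\]
Now average over $N$, weight each row by its probability, and sum.
For a DAG $\cG$ with $\bbP=\bbP_\cG$, we get $\E\KL(\bbP\|\bbQ^\cG)\le p/(m_1+1)$.

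Put a uniform prior on the nets $\bbQ^{\cG'}$, $\cG'\in\fF$.
Let $\bbQ_i$ be the predictive distribution after $i$ of the remaining samples, and output the average of $\bbQ_0,\dots,\bbQ_{m_2}$.
Given the first $m_1$ samples, the chain rule gives
\[
\sum_{i=0}^{m_2}\E\KL(\bbP\|\bbQ_i)
=\KL\Big(\bbP^{m_2+1}\,\Big\|\,\frac1{|\fF|}\sum_{\cG'}(\bbQ^{\cG'})^{m_2+1}\Big)
\le L+(m_2+1)\KL(\bbP\|\bbQ^\cG).
\]
By convexity, the expected error is at most $L/(m_2+1)+p/(m_1+1)\le(\sqrt p+\sqrt L)^2/m$.
\end{proof}

To obtain a proper learner, we use an entropic form of the classical fact that the mean absolute difference of two i.i.d.\ variables is at most $2/\sqrt3$ times their standard deviation.

\begin{lemma}\label{lem:proper}
If $m>2(\sqrt p+\sqrt L)^2/(3\eps^2)$, then some proper learner using $m$ samples has expected TV error at most $\eps$ on $\cP(\fF)$.
\end{lemma}

\begin{proof}
Let $\mathcal N\subseteq\cP(\fF)$ be a finite $\zeta$-net in TV distance, and fix any prior on $\mathcal N$.
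Consider the learner that outputs a posterior draw $\bbP'$.
Condition on the samples, and define $V(\bbP,x)=\E_{\bbP'}\operatorname{sign}(\bbP(x)-\bbP'(x))$.
If $\bbP$ is drawn from the posterior and $x\sim\bbP$, then $\E V=\E\tv(\bbP,\bbP')$, by symmetry.

For fixed $x$, represent $\bbP(x)$ as $F^{-1}(\Upsilon)$, where $F^{-1}$ is its posterior quantile function and $\Upsilon$ is uniform on $[0,1]$.
Then $V=\E[2\Upsilon-1\mid\bbP(x)]$.
So, if $x\sim\bar\bbP$ is drawn independently of $\bbP$, we have $\E e^{tV}\le\sinh(t)/t\le e^{t^2/6}$ for $t>0$.

The KL divergence between these two laws of $(\bbP,x)$ is $J=\E\KL(\bbP\|\bar\bbP)$.
The Donsker--Varadhan inequality therefore gives
\[
\E\tv(\bbP,\bbP')\le\inf_{t>0}\Big(\frac Jt+\frac t6\Big)=\sqrt{2J/3}.
\]
By \eqref{eq:compensation} and Lemma~\ref{lem:mixture}, the average of $J$ over the samples is at most $(\sqrt p+\sqrt L)^2/m$.
Thus every prior on $\mathcal N$ admits an $\mathcal N$-valued learner with average error at most $\eps'=(\sqrt p+\sqrt L)\sqrt{2/(3m)}<\eps$.
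By the minimax theorem for finite games, a single randomized learner achieves $\eps'$ on all of $\mathcal N$.
Its error on $\cP(\fF)$ is at most $\eps'+(m+1)\zeta$, which is at most $\eps$ for small $\zeta$.
\end{proof}

\subsection{Finding a Good DAG With Few Samples}

The point of the next lemma is that the coefficient of $p$ can be made arbitrarily small.

\begin{lemma}\label{lem:select}
For every $\gamma>0$ there is $C_\gamma$ with the following property.
Let $n\ge2$, and let the DAGs of $\fF$ have at most $p$ parameters and at most $k$ edges.
From $m$ samples of any $\bbP\in\cP(\fF)$, one can choose $\hat\cG\in\fF$ with
\[
\E\hel(\bbP,\bbP_{\hat\cG})^2\le\frac{24\gamma p+C_\gamma(n+k)\log n}{m}.
\]
\end{lemma}

\begin{proof}
We correct the likelihood score by a bounded function of each count.

\paragraph{The correction.}
For $N\sim\mathrm{Poisson}(\lambda)$, let $D=N\log(N/\lambda)-N+\lambda\ge0$, with $D=0$ if $\lambda=0$.
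The Chernoff bound gives $\Pr[D\ge u]\le2e^{-u}$.
The function $\lambda\mapsto\E D$ is continuous on $[0,\infty)$.
It tends to $1/2$ at infinity, because $2D$ is uniformly integrable and tends in law to a squared standard Gaussian.

The functions $\lambda^ie^{-\lambda}$, $i\ge0$, span a dense subspace of $C_0[0,\infty)$.
Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes to all orders at $1$, so the measure is zero.
Hence there is a function $b$ on the nonnegative integers, equal to $1/2$ outside a finite set, such that $Z=D-b(N)$ has $|\E Z|\le\gamma$ for all $\lambda\ge0$.
By the tail bound, $\E[Z^2e^{|Z|/2}]$ is bounded uniformly in $\lambda$.
So there is $t=t(\gamma)\in(0,1/2]$ such that, for all $\lambda$,
\begin{equation}\label{eq:mgf}
\E e^{\pm tZ}\le1+\gamma t+t^2\E[Z^2e^{|Z|/2}]\le e^{2\gamma t}.
\end{equation}

\paragraph{The score.}
Use a $\mathrm{Poisson}(m/2)$ number of samples.
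This number exceeds $m$ with probability at most $2/m$.
Returning an arbitrary DAG in that case adds at most $4/m$ to the bound, so we may ignore the cap.
Let $N(y)$ be the number of samples that take the value $y$ on $B$, and put
\[
T(B)=\sum_y\big(N(y)\log N(y)-b(N(y))\big).
\]
Choose $\hat\cG\in\fF$ to maximize $\operatorname{score}(\cG)=\sum_v\big(T(\Fa_\cG(v))-T(\Pa_\cG(v))\big)$.

For each $B$, the $K_B$ counts are independent Poisson variables with means $m\bbP(y)/2$.
Let $Z_B$ be the sum of the corresponding variables $Z$.
Substituting $N\log N=D+N\log\lambda+N-\lambda$ gives
\begin{equation}\label{eq:score}
\operatorname{score}(\cG)=\sum_j\log\bbP_\cG(X^j)+\sum_v\big(Z_{\Fa_\cG(v)}-Z_{\Pa_\cG(v)}\big).
\end{equation}

\paragraph{The error.}
Let $\Gamma=\max_B\big(t|Z_B|-2\gamma tK_B-|B|\log n\big)$.
By \eqref{eq:mgf}, $\E e^\Gamma\le2\sum_Bn^{-|B|}\le2e$, so $\E\Gamma\le2$.
By \eqref{eq:sizes}, for every $\cG\in\fF$ the last sum in \eqref{eq:score} has absolute value at most
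\[
\Delta=6\gamma p+\frac{(n+2k)\log n+2n\Gamma}{t}.
\]
Put $\ell_\cG=\sum_j\log(\bbP_\cG(X^j)/\bbP(X^j))$.
Comparing $\hat\cG$ with a DAG for which $\bbP_\cG=\bbP$ gives $\ell_{\hat\cG}\ge-2\Delta$.
For each fixed $\cG$, Poisson sampling gives $\E e^{\ell_\cG/2}=\exp(-m\,\hel(\bbP,\bbP_\cG)^2/4)$.
Summing over $\cG$ and applying Jensen's inequality, we get
\[
\E\max_{\cG\in\fF}\Big(\ell_\cG+\frac m2\hel(\bbP,\bbP_\cG)^2\Big)\le2\log|\fF| .
\]
Hence $m\E\hel(\bbP,\bbP_{\hat\cG})^2\le4\log|\fF|+4\E\Delta$.
Finally, $|\fF|\le2^{n+k}n^k$, as in the proof of Lemma~\ref{lem:count}.
\end{proof}

\subsection{Filling in the Tables}

\begin{lemma}\label{lem:plugin}
Let $\cG$ have at most $p$ parameters, let $\bbP$ be any distribution, and put $\zeta=\hel(\bbP,\bbP_\cG)$.
Let $\hat\bbP$ be the empirical distribution of $m$ samples from $\bbP$, and let $\bbQ=\hat\bbP_\cG$.
Then, with an absolute implied constant,
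\[
\E\tv(\bbP,\bbQ)\le\sqrt{\frac{p}{2\pi m}}+\cO\Big(\frac pm+\zeta\Big).
\]
\end{lemma}

\begin{proof}
Since $\tv(\bbP,\bbP_\cG)\le\zeta$, it suffices to bound the expectation of
\[
\tv(\bbP_\cG,\bbQ)=\E_{x\sim\bbP_\cG}\big(1-\bbQ(x)/\bbP_\cG(x)\big)_+ .
\]
With $1/0=\infty$, define
\[
V(x)=\sum_v\frac{q_v-1}{\bbP(x_{\Pa(v)})},\qquad W(x)=\sum_v\frac1{\bbP(x_{\Fa(v)})}.
\]
Then $\E_\bbP V\le p$ and $\E_\bbP W\le2p$.
Call $x$ \emph{good} if $V(x)+W(x)\le m$.
The points that are not good have $\bbP_\cG$-probability at most $3p/m+\zeta$.

\paragraph{The error at one point.}
Fix a good $x$, and write $1+a_v=\hat\bbP(x_{\Fa(v)})/\bbP(x_{\Fa(v)})$ and $1+b_v=\hat\bbP(x_{\Pa(v)})/\bbP(x_{\Pa(v)})$.
If all $a_v\ge-1/2$, then
\[
\frac{\bbQ(x)}{\bbP_\cG(x)}=\prod_v\frac{1+a_v}{1+b_v}\ge\exp\Big(\sum_v(a_v-a_v^2-b_v)\Big)\ge1+\sum_v(a_v-b_v)-\sum_va_v^2 .
\]
Otherwise, $4\sum_va_v^2\ge1$.
In both cases,
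\[
\Big(1-\frac{\bbQ(x)}{\bbP_\cG(x)}\Big)_+\le\Big(\sum_v(a_v-b_v)\Big)_-+4\sum_va_v^2 .
\]
Here $\E\sum_va_v^2\le W(x)/m$.
Also, $\sum_v(a_v-b_v)=\frac1m\sum_j\Psi(x,X^j)$, where $\Psi=\sum_v\psi_v$ and
\[
\psi_v(x,z)=\frac{\one[z_{\Fa(v)}=x_{\Fa(v)}]}{\bbP(x_{\Fa(v)})}-\frac{\one[z_{\Pa(v)}=x_{\Pa(v)}]}{\bbP(x_{\Pa(v)})}.
\]
For $z\sim\bbP$, the variable $\Psi(x,z)$ has mean zero and absolute value at most $W(x)$.
Let $\sigma(x)^2$ be its variance.
Theorem~\ref{thm:clt} now gives
\begin{equation}\label{eq:pointwise}
\E\Big(1-\frac{\bbQ(x)}{\bbP_\cG(x)}\Big)_+\le\frac{\sigma(x)}{\sqrt{2\pi m}}+\frac{5W(x)}m .
\end{equation}
Since $W/m\le1$ at good points, $\E_{\bbP_\cG}[\one_{\mathrm{good}}W/m]\le2p/m+\zeta$.

\paragraph{The average variance.}
The terms $\psi_v(x,z)$ may be correlated as functions of $z\sim\bbP$.
However, they are martingale differences as functions of $x\sim\bbP_\cG$.
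Number the nodes in topological order, and let
\[
I_v(x)=\one\Big[\sum_{u\le v}\frac{q_u-1}{\bbP(x_{\Pa(u)})}\le m\Big].
\]
This depends only on $x_1,\dots,x_{v-1}$, and it equals $1$ at good points.
Interpret $I_v\psi_v$ as $0$ when $I_v=0$.
For each fixed $z$ in the support of $\bbP$, averaging $I_v\psi_v$ over $x_v\sim\bbP(\cdot\mid x_{\Pa(v)})$ gives zero.
Moreover, when $I_v=1$,
\[
\E_z\psi_v(x,z)^2=\frac1{\bbP(x_{\Fa(v)})}-\frac1{\bbP(x_{\Pa(v)})},
\]
and the average of this over $x_v$ is at most $(q_v-1)/\bbP(x_{\Pa(v)})$.
Therefore
\[
\E_{\bbP_\cG}[\one_{\mathrm{good}}\sigma^2]\le\E_{x,z}\Big(\sum_vI_v\psi_v\Big)^2=\sum_v\E_{x,z}[I_v\psi_v^2]\le\E_{\bbP_\cG}\min(V,m)\le(\sqrt p+\zeta\sqrt m)^2 .
\]
The last step is the triangle inequality in $\ell_2$ for the vectors $\sqrt{\min(V,m)\bbP_\cG}$ and $\sqrt{\min(V,m)\bbP}$.
Integrating \eqref{eq:pointwise} over the good points and applying Cauchy--Schwarz proves the lemma.
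\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In both cases, $\bar d=\Theta(\log(p/n))$.
Hence $p=o(\bar dn\log n)$ in case (a), and $(n+\bar dn)\log n=o(p)$ in case (b).

(a) By Lemma~\ref{lem:count}, $\big(\sqrt p+\sqrt{\log|\fF_{n,p}|}\big)^2\le(1+o(1))\bar dn\log n$.
Lemma~\ref{lem:mixture} and Pinsker's inequality give the upper bound, and Lemma~\ref{lem:proper} gives the claim about proper learners.
For the lower bound, fix $0<\gamma<1$ and apply Lemma~\ref{lem:extremal} with $(1+\gamma)\eps$ in place of $\eps$.
If
\[
m\le\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac{\bar dn\log n}{2\eps^2},
\]
then the worst-case expected error is at least $(1-o(1))(1+\gamma)\eps>\eps$.
Now let $\gamma\to0$.

(b) The lower bound is Lemma~\ref{lem:known}, applied to a DAG with exactly $p$ parameters.
For the upper bound, fix $\alpha>0$.
First choose $\hat\cG$ by Lemma~\ref{lem:select}, using $\lceil\alpha p/\eps^2\rceil$ samples and $k=\bar dn$.
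Since $(n+k)\log n=o(p)$, letting $\gamma\to0$ slowly enough gives $\E\hel(\bbP,\bbP_{\hat\cG})=o(\eps)$.
Then apply Lemma~\ref{lem:plugin} to $\hat\cG$, using $\lceil(1+\alpha)p/(2\pi\eps^2)\rceil$ fresh samples.
The output is a Bayes net with at most $p$ parameters, and its expected error is at most $\eps/\sqrt{1+\alpha}+o(\eps)\le\eps$.
Now let $\alpha\to0$.
\end{proof}

For a fixed in-degree bound $d\ge2$, take $p=q^d(q-1)n$.
Every DAG of in-degree at most $d$ lies in $\fF_{n,p}$, and the hard instances of Lemma~\ref{lem:extremal} have in-degree at most $d$.
This gives the value $(1+o(1))\,dn\log n/(2\eps^2)$ stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $L=\log|\fF|$.
The upper bounds are Lemmas~\ref{lem:mixture} and~\ref{lem:proper}.
For small enough $\eps_0$, Lemma~\ref{lem:known} gives $m^*(\fF,\eps)=\Omega(p/\eps^2)$.
This proves the TV lower bound if $L<128\cdot14^6p$.
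Otherwise, Lemma~\ref{lem:family-lower} with $\eta=1/14$ and $\tau=31\eps$ shows that $m^*(\fF,\eps)>L/(31\eps)^2$.

For the KL lower bound, fix a small $\eta>0$ and put $\tau^2=2(1-\eta)L/m$.
Since $L/p\to\infty$ and $m/L\to\infty$, Lemma~\ref{lem:family-lower} eventually applies.
It gives expected error at least $(1-31\eta)L/m$, and $\eta$ is arbitrary.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the sample complexity of parameter-bounded Bayes nets up to a constant factor for all budgets, and up to a factor $1+o(1)$ in two regimes.
When the choice of the DAG dominates, each edge costs $\log n/(2\eps^2)$ samples.
When the tables dominate, each parameter costs $1/(2\pi\eps^2)$ samples.
Like the learner of \cite{BCGM24}, ours are not computationally efficient.

We did not find the leading constant in the window $p=\Theta(n\log n\log\log n)$.
Nor did we find it for $p<q^2(q-1)n$, where the budget cannot pay for the two parents per main node that our construction needs.
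The following question also remains:
\begin{quote}
In the regime of Theorem~\ref{thm:exact}(a), proper learning takes between $\frac12-o(1)$ and $\frac23+o(1)$ times $\bar dn\log n/\eps^2$ samples.
Is it strictly more expensive than improper learning?
\end{quote}

\end{document}
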